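# How Far Must Value Flow? The Minimax Trade-off Between Planning Depth and Compounding Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral cloning ignores the dynamics, and its errors compound. Adversarial imitation learning and Dual Q-DM avoid this by planning over the whole horizon. Xu et al. (2026) attribute the difference to *value flow*, the backward propagation of values through the dynamics. We determine how far value must flow. A learner has depth $k$ if each of its decision rules may use all demonstrations, all earlier transition kernels and the next $k$ kernels. With $S$ states per step, horizon $H$ and $N$ demonstrations from a deterministic expert, we prove that the minimax imitation gap at depth $k$ is, up to universal constants,

$$\min\Big\{H,\ \frac{SH^2}{(k+1)N}+\min\Big\{H\sqrt{\frac SN},\ \frac{SH^{3/2}}{N}\Big\}\Big\}.$$

Value flow is therefore necessary for every algorithm, but it need not span the horizon. For $N\ge SH$, depth of order $\sqrt H$ is necessary and sufficient for the optimal rate. The upper bound comes from a new method, Ledger DM, which makes one forward pass and runs in polynomial time in tabular problems. Its guarantee extends to stochastic experts and to convex classes of Q-functions that are closed under the expert's backup.

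## 1. Introduction

Imitation learning (IL) seeks a good policy from demonstrations, without a reward signal. Behavioral cloning (BC) has a worst-case imitation gap of order $SH^2/N$, and no offline method improves on it. Knowledge of the dynamics helps. Adversarial imitation learning (AIL) attains $H\sqrt{S/N}$, and Mimic-MD attains $SH^{3/2}/N$ (Xu et al., 2020; Rajaraman et al., 2020, 2021). Both solve a planning problem over all $H$ steps.

Xu et al. (2026) asked which mechanisms are necessary for such gains. They showed that IQ-Learn essentially reduces to BC, although it interacts with the environment. Adding Bellman constraints gives Dual Q-DM, which is equivalent to AIL. They concluded that the decisive mechanism is value flow. Rajaraman et al. (2021) similarly argued, informally, that beating $H^2$ calls for long-range planning.

These results compare two extremes: no propagation, and propagation across the entire horizon. Receding-horizon planners, and tabular Q-based methods stopped after finitely many updates, lie between them.

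> **Question.** How far must value flow through the dynamics to control compounding errors, and what does each additional step buy?

**Table 1.** Minimax gap in tabular IL with a deterministic expert and $N\ge SH$.

| Depth | Examples | Minimax gap | Source |
|---|---|---|---|
| $0$ | BC, IQ-Learn | $SH^2/N$ | Rajaraman et al. (2020) |
| $H-1$ | AIL, Dual Q-DM, Mimic-MD | $SH^{3/2}/N$ | Rajaraman et al. (2020, 2021) |
| every $k$ | Ledger DM | $\frac{SH^{3/2}}{N}\big(1+\frac{\sqrt H}{k+1}\big)$ | this paper |

### 1.1 Our Contribution

We first prove that every learner of depth $k$ pays $SH^2/((k+1)N)$ (Theorem 1). This holds even when the reward is known and the expert is optimal.

We then introduce Ledger DM, which pays only this much beyond the full-depth rate. It cuts the horizon into blocks of $k+1$ steps. The usual analysis of such a scheme loses an estimation error of order $N^{-1/2}$ at each cut. We reduce the loss per cut to a *squared* estimation error, of order $1/N$. The result holds with general function approximation (Theorem 2), under a closure condition that cannot be weakened to realizability (Proposition 1).

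Together these bounds determine the tabular minimax gap for all $S$, $H$, $N$ and $k$, with no logarithmic factors (Theorem 3). The two endpoints are essentially known. To our knowledge, the intermediate rates and the $\sqrt H$ threshold are new.

## 2. Preliminaries

**Markov Decision Process.** The MDP has finite state layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$ and an initial distribution $\rho$. The kernel $P_h$ leads from layer $h$ to layer $h+1$. Write $x_h=(s_h,a_h)$, and let $d_h^\pi$ be its law under a policy $\pi$. For a function $f$ on $\mathcal S_h\times\mathcal A$, write $\mathbb E^\pi f$ for its mean under $d^\pi_h$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Imitation Learning.** The learner receives $N$ independent trajectories of a Markov expert $\pi^{\mathrm E}$. Let $V_r^\pi$ be the expected total reward. We measure the gap under the worst reward with values in $[0,1]$:

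$$\operatorname{Gap}(\pi)=\max_r\big(V_r^{\pi^{\mathrm E}}-V_r^\pi\big)=\sum_{h=1}^H D_{\mathrm{TV}}\big(d_h^{\pi^{\mathrm E}},d_h^\pi\big).$$

This is the distribution-matching loss that AIL and Dual Q-DM target. As in the analysis of Dual Q-DM, a learner that may use a kernel knows it exactly.

## 3. Revisiting Value Flow

### 3.1 The Depth of Value Flow

A Q-function at step $h$ obtained from $k$ Bellman backups involves $P_h,\dots,P_{h+k-1}$. We keep this restriction on future kernels and impose no other.

**Definition 1.** A learner has *depth* $k\in\{0,\dots,H-1\}$ if its decision rule at each step $h$ is a function of the complete demonstrations, a random seed, $\rho$ and $P_1,\dots,P_{h+k-1}$.

Let $\mathfrak G_k$ be the minimax value of $\mathbb E[\operatorname{Gap}(\hat\pi)]$ over learners of depth $k$. The worst case is over deterministic experts and MDPs with at most $S$ states per layer. BC and IQ-Learn have depth $0$, and depth $H-1$ is unrestricted.

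**Remark 1.** Tabular penalized Dual Q-DM (Xu et al., 2026, Algorithm 1) has depth $k$ after $k$ updates. To see this, put the sampling randomness into the seed. An update of the layer-$h$ table reads the demonstrations, tables of layers at most $h+1$, and sampled transitions out of layers at most $h$. By induction, that table involves only $P_1,\dots,P_{h+k-1}$ after $k$ updates.

**Remark 2.** Xu et al. (2026) illustrate value flow on transition-discriminative MDPs, where depth one already suffices. For any demonstrated $s'\in\mathcal S_{h+1}$, the expert action at $s\in\mathcal S_h$ uniquely maximizes $P_h(s'\mid s,\cdot)$. Different instances are needed to show that depth matters.

### 3.2 Shallow Value Flow Leaves Compounding Errors

**Theorem 1.** *Let $S\ge4$, $|\mathcal A|\ge2$, $H\ge2$ and $N\ge1$.*

*(a) If $k+1\le H/2$, every learner of depth $k$ has an instance with a known reward $r$ and an optimal deterministic expert on which*

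$$V_r^{\pi^{\mathrm E}}-\mathbb E V_r^{\hat\pi}\gtrsim\min\Big\{H,\frac{SH^2}{(k+1)N}\Big\}.$$

*(b) For every $k$, we have $\mathfrak G_k\gtrsim\min\{H,\ H\sqrt{S/N},\ SH^{3/2}/N\}$.*

The proof is in Appendix A. It allows history-dependent policies.

**Remark 3.** Part (a) delays the fall in the Reset Cliff instance of Rajaraman et al. (2020) by $k$ steps. The horizon has room for about $SH/(k+1)$ such traps, each reached with probability about $1/N$. By Remark 1, tabular Dual Q-DM needs $k+1\gtrsim\min\{H,SH^2/(N\varepsilon)\}$ to guarantee gap $\varepsilon$ after $k$ updates, whenever $\varepsilon/H$ is below a small constant. Part (b) uses parallel copies of the four-state instance of Rajaraman et al. (2021).

## 4. Optimal Distribution Matching via Short-Range Value Flow

### 4.1 The Ledger Framework

The expert may now be stochastic. At each step $h$ we are given a finite reward class $\mathcal R_h\ni0$ and a class $\mathcal Q_h\supseteq\mathcal R_h$ of functions $\mathcal S_h\times\mathcal A\to[-1,1]$. The method uses $2n$ demonstrations.

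**Assumption 1.** There are $D,L\ge1$ such that the following hold for every $h$.

1. The class $\mathcal Q_h$ is compact, convex and symmetric, and $\log|\mathcal R_h|\le L$.
2. If $h<H$ and $f\in\mathcal Q_{h+1}$, then $x\mapsto\mathbb E^{\pi^{\mathrm E}}[f(x_{h+1})\mid x_h=x]$ belongs to $\mathcal Q_h$.
3. For all $x^1,\dots,x^n$ in the support of $d_h^{\pi^{\mathrm E}}$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\max_{f\in\mathcal Q_h}\sum_{i=1}^n\big(\epsilon_if(x^i)-f(x^i)^2\big)\le D.$$

Condition 2 is the state-action form of the completeness condition of Sun et al. (2019). Condition 3 bounds the offset Rademacher complexity of Liang et al. (2015). If the vectors $(f(x^i))_i$ lie in a subspace of dimension $p$, completing the square bounds the left side by $p/4$.

**Blocks and Guides.** Let $J=\lceil H/(k+1)\rceil$ and $t_j=\min\{j(k+1),H\}$. Block $j$ is $B_j=\{t_{j-1}+1,\dots,t_j\}$. For $f$ on a layer in $B_j$, let $T_jf$ be its conditional mean under the expert given $x_{t_{j-1}}$. Here $x_0$ is a dummy root, so $T_1f=\mathbb E^{\pi^{\mathrm E}}f$.

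Half of the demonstrations are used for regression. The other half, $(x_h^i)_{h\le H}$ for $i\le n$, are called *guides*. Inside inner products and norms, a function on layer $h$ stands for the vector $(f(x_h^i))_{i\le n}$. We set $\langle a,b\rangle=\frac1n\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$.

**Terminal Values.** For $r\in\mathcal R_t$ with $t>t_j$, the expert's Q-function is

$$Q_j^r(x)=\mathbb E^{\pi^{\mathrm E}}[r(x_t)\mid x_{t_j}=x].$$

For $j\ge1$, let $\hat Q_j^r\in\mathcal Q_{t_j}$ be a least-squares fit of $r(x_t)$ on $x_{t_j}$ over the regression data. Take $\hat Q_j^r=0$ if $j=0$ or $r=0$. No kernel is used here.

**Targets.** For $r\in\mathcal R_t$, put $F_j^r=r$ if $t\in B_j$, and $F_j^r=\hat Q_j^r$ if $t>t_j$. Each guide supplies an estimate $Y_j^r$ of $T_jF_j^r$ and a baseline $b_j^r$. There are two variants, each with a variance parameter $v$.

- *Plain.* Take $Y_j^r=F_j^r$ and $b_j^r=\hat Q_{j-1}^r$, evaluated on the guide. Set $v=1$.
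- *Replay.* Fix a deterministic policy $\bar\pi$ in advance. Let $b_j^r=\mathbb E^{\bar\pi}[F_j^r\mid x^i_{t_{j-1}}]$. Let $\sigma$ be the first step of $B_j$ at which the guide's action differs from that of $\bar\pi$. If $\sigma$ exists and is at most the layer of $F_j^r$, take
$$Y_j^r=b_j^r+F_j^r-\mathbb E^{\bar\pi}[F_j^r\mid s^i_\sigma].$$
Otherwise take $Y_j^r=b_j^r$. Set $v=\sum_h\mathbb P^{\pi^{\mathrm E}}(a_h\ne\bar\pi(s_h))$.

Fix $\eta\in(0,n/8]$. Define $\kappa=4\eta/n$ and $\omega_j(r)=\|Y_j^r-b_j^r\|^2$.

**Ledger Distribution Matching (Ledger DM).** Start with weights $w_0=\mathbf 1$ on the guides and a *ledger* $z_0=0$, which has one entry for each step $t$ and each $r\in\mathcal R_t$. In round $j$, the policy before $B_j$ is already fixed. A candidate consists of a Markov extension $\pi$ to $B_j$ and weights $w_j\in[0,2]^n$. It determines the mismatch

$$\xi_j=\max_{f\in\mathcal Q_{t_j}}\big|\langle w_j,f\rangle-\mathbb E^\pi f\big|,\qquad \xi_0=0,$$

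and the new ledger

$$z_j(r)=z_{j-1}(r)+\langle w_{j-1},Y_j^r\rangle-\kappa\omega_j(r)-\begin{cases}\mathbb E^\pi r,&t\in B_j,\\ \langle w_j,\hat Q_j^r\rangle,&t>t_j.\end{cases}\tag{1}$$

Entries with $t\le t_{j-1}$ do not change. Let $G_t(z)=\eta^{-1}\log\sum_{r\in\mathcal R_t}e^{\eta z(r)}$. Round $j$ minimizes

$$\Phi_j=\xi_j+\|w_j-\mathbf 1\|^2+\sum_{l=1}^j\|w_l-w_{l-1}\|^2+\frac1H\sum_{t=1}^HG_t(z_j)\tag{2}$$

to accuracy $1/n$, by a fixed rule that depends only on this objective. The output $\hat\pi$ is the policy after round $J$.

Round $j$ uses only $P_1,\dots,P_{t_j-1}$, and $t_j-1\le h+k-1$ for every $h\in B_j$. Hence Ledger DM has depth $k$.

**Theorem 2.** *Under Assumption 1, both variants satisfy*

$$\mathbb E\sum_{t=1}^H\max_{r\in\mathcal R_t}\big(\mathbb E^{\pi^{\mathrm E}}r-\mathbb E^{\hat\pi}r\big)\lesssim\frac{H^2(D+L)}{(k+1)n}+H\Big(\frac L\eta+\frac{\eta v}n\Big).$$

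*In particular, the plain variant with $\eta=\min\{n/8,\sqrt{nL}\}$ attains*

$$\frac{H^2(D+L)}{(k+1)n}+H\sqrt{\frac Ln}.$$

The proof is in Appendix B.1.

**Remark 4.** The term $H\sqrt{L/n}$ is the usual guarantee of full-horizon AIL with general rewards (Xu et al., 2024). Ledger DM matches it as soon as $k+1\ge H(D+L)/\sqrt{nL}$. Thus the required depth falls as demonstrations accumulate.

For example, in a linear MDP of dimension $p$, let $\mathcal Q_h$ consist of the linear functions bounded by one. Let $\mathcal R_h$ be a $\frac12$-net of $\mathcal Q_h$ in the supremum norm, with zero added. Assumption 1 then holds for every expert with $D,L\lesssim p$. A linear functional's maximum over $\mathcal Q_h$ is at most twice its maximum over the net. The gap over all bounded linear rewards is therefore $O\big(pH^2/((k+1)n)+H\sqrt{p/n}\big)$.

Combining Theorems 1 and 2 answers our question.

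**Theorem 3.** *For all $S\ge4$, $|\mathcal A|\ge2$, $H\ge2$, $N\ge1$ and $0\le k\le H-1$,*

$$\mathfrak G_k\asymp\min\Big\{H,\ \frac{SH^2}{(k+1)N}+\min\Big\{H\sqrt{\frac SN},\ \frac{SH^{3/2}}{N}\Big\}\Big\}.$$

The proof is in Appendix B.2.

**Remark 5.** For $N\ge S$, the theorem can be written as

$$\mathfrak G_k\asymp\min\Big\{H,\ \Big(1+\frac{k^\star}{k+1}\Big)\mathfrak G_{H-1}\Big\},\qquad k^\star=\max\big\{\sqrt H,\ H\sqrt{S/N}\big\}.$$

Below $k^\star$, a nontrivial gap is inversely proportional to $k+1$. Above $k^\star$, further planning gains at most a constant factor. For $k+1\le\min\{k^\star,H/2\}$, Theorem 1(a) shows that the rate is also tight for the fixed-reward criterion $V_r^{\pi^{\mathrm E}}-\mathbb EV_r^{\hat\pi}$. At larger depths we claim tightness only for $\operatorname{Gap}$.

The closure condition is what makes short-range flow sufficient.

**Proposition 1.** *Let $k+1\le H/4$ and $N\ge1$. There is a family of instances with a known reward such that conditions 1 and 3 of Assumption 1 hold with $D=L=1$, and every expert Q-function belongs to the given classes. Every learner of depth $k$ loses at least $H/16$ in expected reward on some instance in the family.*

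The proof is in Appendix B.3. A full-depth learner loses nothing on this family, since it can optimize the known reward.

### 4.2 Why Short-Range Value Flow Suffices

Matching the empirical expert distribution at the end of each block incurs a tabular error of order $\sqrt{S/N}$. Adding these errors gives the bound $HJ\sqrt{S/N}$, which is worse than that of BC for large $N$. We outline the three ideas that avoid this loss.

**Step I: Reweight the Demonstrations.** Even the expert cannot reproduce the sampling noise in the guides. It can match *reweighted* guides. The remaining mismatch and the squared change of weights together cost $O(D/n)$ per block.

**Step II: Price the Reweighting.** Changing the weights changes the future that the guides represent. The terminal values $\hat Q_j^r$ price this change without using future kernels. The pricing error is the product of the weight change and the regression error, so it is $O((D+L)/n)$.

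**Step III: Feed the Errors Forward.** The prices are still of order $n^{-1/2}$, and they could all have the same sign. The ledger records their running total, and each round responds to it. Following the expert is always a candidate, and with suitable weights it changes the ledger by centered noise, up to second-order terms. Minimizing (2) therefore keeps the ledger on the scale of a martingale.

> **Takeaway.** Value needs to flow only between checkpoints, provided the learner carries its errors forward. Each checkpoint costs $SH/N$. When $N\ge SH$, the optimal rate leaves room for $\sqrt H$ checkpoints.

**Practical Implementation.** In tabular problems the ledger can be stored with one entry per state. Each round is then a single convex program of polynomial size, over $k+1$ occupancy measures and $n$ weights. Appendix B.4 gives the details.

## 5. Related Work

**Compounding Errors.** Rajaraman et al. (2020, 2021) established the endpoints in Table 1, with the $H^{3/2}$ lower bound stated for constant $S$. Our replay targets adapt the Mimic-MD estimator; see also Swamy et al. (2022). Foster et al. (2024) show that BC benefits from parameter sharing across steps, which the layered model does not assume. Xu et al. (2026) study exact full-depth value flow and do not quantify the depth required.

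**Imitation without Global Planning.** The closest algorithm is FAIL (Sun et al., 2019), from which we take forward training and the use of the expert as a comparator. Its bound multiplies $H^2$ by an error of order $N^{-1/2}$. FAIL needs only states and sampled transitions, whereas we use actions and exact kernels. The expert-reset methods of Swamy et al. (2023) roll out to the end of the horizon and can compound quadratically.

**Truncated Planning.** MacGlashan and Littman (2015) and Y. Xu et al. (2022) interpolate between BC and inverse reinforcement learning by receding-horizon planning. Y. Xu et al. (2025) bound the effect of a reduced discount factor, with a truncation term that does not vanish as $N$ grows. Sun et al. (2018) study truncated planning with a value oracle. Without demonstrations, Wang et al. (2026) use delayed rewards against bounded lookahead, and Shihab (2026) uses a locality argument like Remark 1.

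**Balancing and Potentials.** Step II uses the product-of-errors principle of doubly robust estimation with balancing weights (Hirshberg and Wager, 2021). Li and Jiang (2026) reweight samples recursively for off-policy evaluation. Step III uses exponential potentials and second-order corrections from online learning (Cesa-Bianchi and Lugosi, 2006).

## 6. Conclusion

We determined the minimax imitation gap at every depth of value flow. Limiting the depth to $k$ costs $SH^2/((k+1)N)$, so depth of order $\sqrt H$ is necessary and sufficient once $N\ge SH$. The upper bound extends to convex classes that are closed under the expert's backup. Our results assume exact kernels within the permitted depth. The cost of estimating them, and the sharp rate for nonconvex classes, remain open.

## Appendix A. Omitted Results in Section 3

Actions other than $0$ and $1$ behave like action $0$. Each lower bound is proved on average over a prior, so it holds for some instance.

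### A.1 Proof of Theorem 1(a)

A *delayed fork* at step $h$ has a hidden bit. Action $a\in\{0,1\}$ enters corridor $a$, which has one state at each of the steps $h+1,\dots,h+k$. Actions inside a corridor have no effect. The kernel $P_{h+k}$ leads to success if $a$ equals the bit, and to failure otherwise. For $k=0$ the corridors are empty. A fork uses at most two states per layer, and its bit affects no kernel other than $P_{h+k}$.

Set

$$K=\Big\lfloor\frac{S-2}2\Big\rfloor,\qquad q=\min\Big\{\frac1K,\frac1{N+1}\Big\},\qquad I=\Big\lfloor\frac{H}{2(k+1)}\Big\rfloor\ge1.$$

The episode begins with $I$ periods of $k+1$ steps. At the start of a period, a surviving agent enters each of $K$ delayed forks with probability $q$. With the remaining probability it spends the period in a safe state. Failure leads to an absorbing sink. Survivors of all periods remain in the safe state.

The reward is $0$ at the sink and $1$ elsewhere. The bits are independent and uniform. The expert plays the correct bit at each fork and action $0$ elsewhere, so it is optimal with value $H$.

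Record which fork, if any, each demonstration enters in each period. This record is independent of the bits, and its entries are independent. Let $u_j$ be the number of unvisited forks in period $j$. Then the $u_j$ are independent, and $\mathbb Eu_j=K(1-q)^N\ge K/e$.

Condition on the record, the bits of the visited forks and the seed. This fixes the demonstrations and leaves the other bits independent and uniform. Now run one episode of $\hat\pi$. By Definition 1, its history through the first action of period $j$ is independent of the unvisited bits of that period. Given survival so far, it therefore fails in period $j$ with probability at least $qu_j/2$. Removing the conditioning,

$$\mathbb P(\text{survival})\le\mathbb E\prod_{j=1}^I\Big(1-\frac{qu_j}2\Big)\le\exp\Big(-\frac{IKq}{2e}\Big).$$

A failure loses at least $H-I(k+1)\ge H/2$. The expected loss is thus $\gtrsim H\min\{1,IKq\}$. The claim follows from $I\ge1$, $I\gtrsim H/(k+1)$ and $Kq\gtrsim\min\{1,S/N\}$. ∎

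### A.2 Proof of Theorem 1(b)

Set

$$K=\Big\lfloor\frac{S-1}3\Big\rfloor,\qquad\tau=\min\big\{\lfloor H/2\rfloor,\lceil N/K\rceil\big\},\qquad q=\min\Big\{\frac1{K\tau},\frac1{N+1}\Big\}.$$

There are $K$ decision states and one waiting state. Choose $\rho$ and the transitions out of the waiting state so that each decision state has unconditional probability $q$ at each step $h\le\tau$, and probability zero later. This is possible because $K\tau q\le1$. Action $a$ at decision state $\ell$ leads to an absorbing state $(\ell,a)$. The dynamics are fixed. The expert's $K\tau$ decisions are independent uniform bits, and it plays $0$ elsewhere.

Let $u_\ell$ count the steps $h\le\tau$ at which no demonstration visits $\ell$. Then $\mathbb E\sqrt{u_\ell}\ge\mathbb Eu_\ell/\sqrt\tau\ge\sqrt\tau/e$.

Condition on the demonstrations and the seed, which fixes $\hat\pi$. At every step after $\tau$, the expert's mass on $(\ell,1)$ is a constant plus $q\operatorname{Bin}(u_\ell,\frac12)$. By symmetry and Khintchine's inequality, its mean distance from any fixed number is $\gtrsim q\sqrt{u_\ell}$. Summing over $\ell$ and over the at least $H/2$ remaining steps gives

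$$\mathbb E\operatorname{Gap}(\hat\pi)\gtrsim HKq\sqrt\tau.$$

If $N<K$, then $Kq\sqrt\tau=1$. Otherwise $K\tau\le2N$, so $q\ge1/(2N)$ and $Kq\sqrt\tau\gtrsim\min\{K\sqrt H/N,\sqrt{K/N}\}$. Since $K\ge S/6$, the claim follows. ∎

## Appendix B. Omitted Results in Section 4

### B.1 Proof of Theorem 2

Let $\mathbb E_{j-1}$ denote expectation given the regression data and the guides up to step $t_{j-1}$. These data determine all results of rounds before $j$, as well as the functions $F_j^r$ and the baselines $b_j^r$. Given these data, the guides continue independently under the expert.

In both variants, $\mathbb E_{j-1}Y_j^r=T_jF_j^r$. This is immediate for the plain variant. For replay, write $F=F_j^r$ and let $E$ be the event that the guide deviates no later than the layer of $F$. Keep the guide up to $s_\sigma$ and continue it with $\bar\pi$. The resulting path follows $\bar\pi$ throughout the block, so

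$$b_j^r=\mathbb E_{j-1}\big[\mathbf 1_{E^c}F+\mathbf 1_E\,\mathbb E^{\bar\pi}[F\mid s_\sigma]\big].$$

Substituting this into the definition of $Y_j^r$ gives $\mathbb E_{j-1}Y_j^r=\mathbb E_{j-1}F$.

Define

$$m_j(r)=\langle w_{j-1},Y_j^r-T_jF_j^r\rangle,\qquad\nu_j(f)=\langle w_{j-1},f-T_jf\rangle,\qquad g_j^r=\hat Q_j^r-Q_j^r.$$

For rewards at steps $t\le t_{j-1}$, set $m_j(r)=\omega_j(r)=0$. The ledger entry of a zero reward is always zero. Hence $G_t(z_j)\ge\max_{r\in\mathcal R_t}z_j(r)\ge0$, and every term of (2) is nonnegative.

**Step I: Two facts about the noise.** For every $z$ determined before round $j$, and for either sign,

$$\mathbb E_{j-1}G_t(z\pm m_j-\kappa\omega_j)\le G_t(z).\tag{3}$$

To prove this, fix $r$. Let $Z_i$ be the $i$th coordinate of $Y_j^r-b_j^r$, and let $a_i=\pm\eta w_{j-1,i}/n$. We have $|Z_i|\le2$ and $|a_i|\le1/4$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,

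$$\mathbb E_{j-1}e^{a_i(Z_i-\mathbb E_{j-1}Z_i)-a_i^2Z_i^2}\le e^{-a_i\mathbb E_{j-1}Z_i}(1+a_i\mathbb E_{j-1}Z_i)\le1.$$

Multiply over $i$ and use $\sum_ia_i^2Z_i^2\le\eta\kappa\omega_j(r)$. This gives $\mathbb E_{j-1}e^{\eta(\pm m_j(r)-\kappa\omega_j(r))}\le1$. Jensen's inequality for the logarithm yields (3).

The second fact is

$$\mathbb E\max_{r\in\mathcal R_t}\sum_l\omega_l(r)\lesssim v+\frac{J(D+L)}n.\tag{4}$$

For replay, $\omega_l(r)$ is at most four times the fraction of guides that deviate in $B_l$, for every $r$. The left side is therefore at most $4v$.

For the plain variant, let $t\in B_j$. Along one guide, put $M_0=0$, $M_l=Q_l^r(x_{t_l})$ for $1\le l<j$, and $M_j=r(x_t)$. The increments of this sequence are orthogonal. Thus $W^r=\sum_{l\le j}(M_l-M_{l-1})^2$ has mean $\mathbb EM_j^2\le1$ and lies in $[0,4J]$. Also,

$$\sum_l\omega_l(r)\le\frac3n\sum_iW_i^r+6\sum_{1\le l<j}\|g_l^r\|^2.\tag{5}$$

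Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{W^r/(4J)}\le e^{1/(2J)}$. Bounding a maximum by a log-sum-exp gives $\mathbb E\max_r\frac1n\sum_iW_i^r\le2+4JL/n$. Lemma 2 bounds the last term of (5), which proves (4).

**Step II: The cost of reweighting.** For $w\in[0,2]^n$, let

$$\beta(w)=\max_{f\in\mathcal Q_{t_j}}\big(\langle w,f\rangle-\langle w_{j-1},T_jf\rangle\big).$$

By symmetry of the class, this is also the maximum absolute value. Put $u=w_{j-1}-\mathbf 1\in[-1,1]^n$ and

$$C_j=\min_{w\in[0,2]^n}\Big\{2\beta(w)+\|w-\mathbf 1\|^2+\|w-w_{j-1}\|^2-\|u\|^2\Big\}.$$

Before the maximum over $f$ is taken, the expression is convex in $w$ and linear in $f$. Both domains are compact and convex, so the minimax theorem lets us choose $w$ after $f$. Choose $w=\mathbf 1+(u-f)/2$, which lies in $[0,2]^n$. Then $w-w_{j-1}=-(u+f)/2$, and the expression equals

$$2\nu_j(f)-\langle u+f,f\rangle+\tfrac14\|u-f\|^2+\tfrac14\|u+f\|^2-\|u\|^2=2\nu_j(f)-\tfrac12\|f+u\|^2.$$

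Lemma 1(a), applied conditionally, gives

$$\mathbb E_{j-1}C_j\le200D/n.\tag{6}$$

**Step III: Growth of the potential.** Consider the candidate that follows $\pi^{\mathrm E}$ on $B_j$ and uses arbitrary weights $w$. For $t\in B_j$ and $f\in\mathcal Q_t$, its mean of $f$ is $\mathbb E^{\hat\pi}T_jf$. Closure under the expert's backup gives

$$\big|\langle w_{j-1},T_jf\rangle-\mathbb E^{\hat\pi}T_jf\big|\le\xi_{j-1}.$$

For $j=1$, both sides are zero. The candidate's mismatch is therefore at most $\xi_{j-1}+\beta(w)$. By (1), its ledger entry for $r\in\mathcal R_t$ is at most

$$z_{j-1}(r)+m_j(r)-\kappa\omega_j(r)+\xi_{j-1}\mathbf 1\{t\in B_j\}+\beta(w)\mathbf 1\{t>t_j\}.$$

Each $G_t$ is monotone and satisfies $G_t(z+c)=G_t(z)+c$ for constant $c$. Compare the algorithm's choice with this candidate, and minimize over $w$:

$$\Phi_j\le\Phi_{j-1}+\frac{|B_j|}H\xi_{j-1}+C_j+\frac1n+\frac1H\sum_t\big[G_t(z_{j-1}+m_j-\kappa\omega_j)-G_t(z_{j-1})\big].$$

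Using (3), (6) and $\xi_{j-1}\le\Phi_{j-1}$, we obtain

$$\mathbb E\Phi_j\le(1+|B_j|/H)\,\mathbb E\Phi_{j-1}+201D/n.$$

Since $\Phi_0\le L/\eta$ and $\prod_j(1+|B_j|/H)\le e$,

$$\mathbb E\Phi_J\le e\,(L/\eta+201JD/n).\tag{7}$$

**Step IV: From the ledger to the gap.** Fix $r\in\mathcal R_t$ with $t\in B_j$. We have $T_lQ_l^r=Q_{l-1}^r$ for $1\le l<j$, $T_jr=Q_{j-1}^r$ and $Q_0^r=\mathbb E^{\pi^{\mathrm E}}r$. Telescoping gives

$$\mathbb E^{\pi^{\mathrm E}}r-\mathbb E^{\hat\pi}r=\sum_{1\le l<j}\big[\langle w_{l-1},T_lQ_l^r\rangle-\langle w_l,Q_l^r\rangle\big]+\langle w_{j-1},T_jr\rangle-\mathbb E^{\hat\pi}r.$$

By (1), $z_J(r)$ is the same expression with $\hat Q_l^r$ in place of $Q_l^r$, plus $\sum_l(m_l(r)-\kappa\omega_l(r))$. Hence

$$\begin{aligned}\mathbb E^{\pi^{\mathrm E}}r-\mathbb E^{\hat\pi}r={}&z_J(r)+\sum_l\big(-m_l(r)-\kappa\omega_l(r)\big)+2\kappa\sum_l\omega_l(r)\\&+\sum_{1\le l<j}\big[\langle w_l-w_{l-1},g_l^r\rangle+\nu_l(g_l^r)\big].\end{aligned}\tag{8}$$

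Let $O_l=\max_{f\in\mathcal Q_{t_l}}\big(\nu_l(f)-\frac14\|f\|^2\big)\ge0$. Lemma 1(a) gives $\mathbb EO_l\le100D/n$. Since $g_l^r/2\in\mathcal Q_{t_l}$, we have $\nu_l(g_l^r)\le2O_l+\frac18\|g_l^r\|^2$. Each bracket in (8) is therefore at most

$$\|w_l-w_{l-1}\|^2+\|g_l^r\|^2+2O_l.$$

Now maximize (8) over $r\in\mathcal R_t$, average over $t$ and take expectations. There are four contributions.

- The ledger entries and the squared weight changes together contribute at most $\mathbb E\Phi_J$.
- The first sum contributes at most $L/\eta$. Indeed, its maximum is bounded by $G_t\big(\sum_l(-m_l-\kappa\omega_l)\big)$, and we can iterate (3).
- The second sum contributes $O\big(\eta v/n+J(D+L)/n\big)$, by (4) and $\kappa\le1/2$.
- The terms $\|g_l^r\|^2+2O_l$ contribute $O(J(D+L)/n)$, by Lemma 2.

Apply (7), multiply by $H$ and use $J\le2H/(k+1)$. ∎

### B.2 Proof of Theorem 3

**Lower bound.** If $k+1\le H/2$, combine the two parts of Theorem 1. Otherwise $SH^2/((k+1)N)\le2SH/N$, and part (b) alone suffices.

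**Upper bound.** The gap never exceeds $H$, which settles $N<3$. For $N\ge3$, put $n=\lfloor N/3\rfloor$. Let $\bar\pi$ copy the expert on the states visited by the first $n$ demonstrations and play $0$ elsewhere. Its error $e_h=\mathbb P^{\pi^{\mathrm E}}(a_h\ne\bar\pi(s_h))$ satisfies $\mathbb Ee_h\le S/n$, because $p(1-p)^n\le1/n$.

Condition on $\bar\pi$. Let $r_s$ be the indicator of the pair $(s,\bar\pi(s))$. Run Ledger DM on $2n$ further demonstrations with

$$\mathcal Q_h=[-1,1]^{\mathcal S_h\times\mathcal A},\qquad\mathcal R_h=\Big\{r_U=\sum_{s\in U}r_s:U\subseteq\mathcal S_h\Big\}.$$

The expert's support contains at most $S$ pairs per layer, so Assumption 1 holds with $D=L=S$.

Total variation is the sum of the positive parts of $d_h^{\pi^{\mathrm E}}-d_h^{\hat\pi}$. Pairs that disagree with $\bar\pi$ contribute at most $e_h$. Therefore

$$D_{\mathrm{TV}}\big(d_h^{\pi^{\mathrm E}},d_h^{\hat\pi}\big)\le e_h+\max_{r\in\mathcal R_h}\big(\mathbb E^{\pi^{\mathrm E}}r-\mathbb E^{\hat\pi}r\big).$$

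The $e_h$ add at most $SH/n\le SH^2/((k+1)n)$ in expectation.

By Theorem 2, the plain variant gives $O\big(SH^2/((k+1)n)+H\sqrt{S/n}\big)$. For replay, $\mathbb Ev\le SH/n$, so $\eta=n/(8\sqrt H)$ gives $O\big(SH^2/((k+1)n)+SH^{3/2}/n\big)$. Use the variant with the smaller bound. ∎

### B.3 Proof of Proposition 1

Start uniformly in one of $2N$ delayed forks, as defined in Appendix A.1. Success leads to an absorbing safe state. Failure leads to a common second delayed fork at step $k+2$. From that fork, success leads to the safe state and failure to an absorbing sink. The reward is $1$ outside the sink and $0$ at it. The bits are independent and uniform. The expert plays the correct bit at every fork and $0$ elsewhere.

Let $\mathcal R_h$ contain this reward and zero. Let $\mathcal Q_h$ consist of the functions bounded by one in the span of four functions: the constant, the indicator of the sink, and the indicators of the pairs committed to each branch of the second fork. Conditions 1 and 3 hold with $D=L=1$. The expert recovers from any mistake at a first fork, so all its Q-functions lie in these classes.

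With probability at least $1/2$, a test episode starts at a fork that no demonstration visits. No demonstration visits the second fork either. As in Appendix A.1, a learner of depth $k$ then fails at both with probability $1/4$. It loses $H-2k-2\ge H/2$ in that event, so its expected loss is at least $H/16$. ∎

### B.4 Polynomial-Time Tabular Implementation

In Appendix B.2, take $\hat Q_j^r$ to be the empirical conditional mean, with value zero at unvisited pairs. Then $\hat Q_j^r$, $Y_j^r$ and $b_j^r$ are linear in $r$. Replace $\omega_j(r_U)$ by $\sum_{s\in U}\omega_j(r_s)$. The ledger becomes additive in $U$, and

$$G_t(z)=\eta^{-1}\sum_{s\in\mathcal S_t}\log\big(1+e^{\eta z(r_s)}\big).$$

The proof of Theorem 2 uses the definition of $\omega_j$ only through (3), (4) and $\omega_j(0)=0$. Inequality (3) is needed only for additive $z$, and it follows by applying Jensen's inequality to each state separately. The maximum in (4) is now attained at $U=\mathcal S_t$.

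- For replay, the vector $(Y_j^{r_s}-b_j^{r_s})_s$ vanishes on a guide that does not deviate. Otherwise it is zero or a difference of two subprobability vectors, so its squared Euclidean norm is at most $2$. This gives (4).
- For the plain variant, sum (5) over the rewards $r_s$. We have $\sum_s\mathbb EW^{r_s}\le1$. If $n_x$ counts the regression samples at $x$, then
$$\sum_s\mathbb E\|g_l^{r_s}\|^2\le\sum_xd_{t_l}^{\pi^{\mathrm E}}(x)\,\mathbb E\frac2{n_x+1}\le\frac{2S}n.$$
This again gives (4).

The guarantee is therefore unchanged. Finally, represent the policy on $B_j$ by its occupancy measures, which obey linear flow constraints. The mismatch $\xi_j$ is an $\ell_1$ norm of an affine function of these measures and $w_j$, and the ledger is affine. Thus (2) is an explicit convex function with polynomially bounded Lipschitz constant on a polytope of polynomial size. It can be minimized to accuracy $1/n$ in polynomial time. ∎

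## Appendix C. Technical Lemmas

Both lemmas use Assumption 1 and follow the offset method of Liang et al. (2015). Here $|\cdot|_2$ and $a\cdot b$ denote the unnormalized Euclidean norm and inner product.

We use the following form of the contraction inequality. If each $\psi_i$ is $\Lambda$-Lipschitz and $A$ is any bounded function on a bounded set of vectors $g$, then

$$\mathbb E\sup_g\Big[A(g)+\sum_i\epsilon_i\psi_i(g_i)\Big]\le\mathbb E\sup_g\big[A(g)+\Lambda\,\epsilon\cdot g\big].\tag{9}$$

To verify it, average over one sign, with the other terms absorbed into $A$. This gives $\frac12\sup_{g,g'}[A(g)+A(g')+\psi_i(g_i)-\psi_i(g_i')]$. Bound the last difference by $\Lambda|g_i-g_i'|$, and drop the absolute value by symmetry in $g$ and $g'$. Repeat for each $i$.

**Lemma 1.** *Let $X^1,\dots,X^n$ be independent, not necessarily identically distributed, with values in the support of $d_h^{\pi^{\mathrm E}}$. Let $\tilde X$ be an independent copy of this sample. Fix $w\in[0,2]^n$ and $u\in[-1,1]^n$. Then*

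*(a)* $\displaystyle\mathbb E\max_{f\in\mathcal Q_h}\sum_i\Big[w_i\big(f(X^i)-\mathbb Ef(X^i)\big)-\tfrac14\big(f(X^i)+u_i\big)^2\Big]\le100D$;

*(b)* $\displaystyle\mathbb E\max_{f\in\mathcal Q_h}\sum_i\big[f(X^i)^2-3f(\tilde X^i)^2\big]\le32D$.

*Proof.* Put $g_i=f(X^i)+u_i$ and $\tilde g_i=f(\tilde X^i)+u_i$. Let $\psi_i$ be $\Lambda$-Lipschitz on their range, and let $0<2c\le\Lambda$. Randomly swapping $X^i$ with $\tilde X^i$, splitting the maximum and applying (9) gives

$$\mathbb E\max_f\sum_i\big[\psi_i(g_i)-\psi_i(\tilde g_i)-cg_i^2-c\tilde g_i^2\big]\le2\,\mathbb E\max_f\big[\Lambda\,\epsilon\cdot g-c|g|_2^2\big].\tag{10}$$

Fix the sample, and let $g^\circ$ have least norm in the convex set of possible vectors $g$. Then $|g|_2^2\ge|g-g^\circ|_2^2$ and $\mathbb E[\epsilon\cdot g^\circ]=0$. By convexity and symmetry, $\frac c\Lambda(g-g^\circ)$ is the vector of values of a member of $\mathcal Q_h$. Condition 3 therefore bounds (10) by $2\Lambda^2D/c$.

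For (a), take $\psi_i(y)=w_iy-y^2/8$, $c=1/8$ and $\Lambda=5/2$. The summand in (10) becomes $w_i(g_i-\tilde g_i)-g_i^2/4$. Apply Jensen's inequality over $\tilde X$. For (b), take $u=0$, $\psi_i(y)=2y^2$, $c=1$ and $\Lambda=4$. ∎

**Lemma 2.** *For $j\ge1$ and $t>t_j$, we have $\mathbb E\max_{r\in\mathcal R_t}\|\hat Q_j^r-Q_j^r\|^2\lesssim(D+L)/n$.*

*Proof.* By closure, $Q_j^r\in\mathcal Q_{t_j}$. Condition on the regression inputs at layer $t_j$. The residuals $e_i^r=r(x_t)-Q_j^r(x_{t_j})$ on the regression trajectories are independent and centered, and each lies in an interval of length $2$.

Let $\mathcal G$ be the set of value vectors of $2\mathcal Q_{t_j}$ on these inputs, and let $\hat g^r\in\mathcal G$ be the vector of $\hat Q_j^r-Q_j^r$. Optimality over a convex class gives $|\hat g^r|_2^2\le e^r\cdot\hat g^r$. Define

$$\Gamma(e)=D^{-1/2}\max\{e\cdot g:g\in\mathcal G,\ |g|_2^2\le D\}.$$

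This function is nonnegative, convex and $1$-Lipschitz. If $|\hat g^r|_2^2>D$, rescaling $\hat g^r$ shows that $\Gamma(e^r)\ge|\hat g^r|_2$. In all cases,

$$|\hat g^r|_2^2\le D+\Gamma(e^r)^2.$$

If $g=2f$ and $|g|_2^2\le D$, then $\epsilon\cdot g\le2(\epsilon\cdot f-|f|_2^2)+D/2$. Condition 3 gives $\mathbb E\Gamma(\epsilon)\le\frac52\sqrt D$. Symmetrizing with an independent copy of $e^r$ and applying (9) gives $\mathbb E\Gamma(e^r)\le2\,\mathbb E\Gamma(\epsilon)\le5\sqrt D$.

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ (Boucheron et al., 2013, Theorem 6.10). After rescaling and a union bound,

$$\mathbb P\Big(\max_r\Gamma(e^r)>5\sqrt D+s\Big)\le e^{L-s^2/8}.$$

Integrating this tail yields $\mathbb E\max_r|\hat g^r|_2^2\lesssim D+L$.

Finally, apply Lemma 1(b) with the guides as $X$ and the regression inputs as $\tilde X$. Since $(\hat Q_j^r-Q_j^r)/2\in\mathcal Q_{t_j}$,

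$$n\,\mathbb E\max_r\|\hat Q_j^r-Q_j^r\|^2\le3\,\mathbb E\max_r|\hat g^r|_2^2+128D\lesssim D+L.\qquad∎$$
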